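# A Quadratic Lower Bound on the Expected Number of Pivot Steps of Two Parametric Simplex Variants, for Every Sign-Independent Starting Objective

Claude

*Autonomous unpublished manuscript*

For all sufficiently large $d$ and all $m\ge d$ we construct a nondegenerate sign-invariant distribution of linear programs $\min c^Tx$, $Ax\ge b$, $x\ge0$, with $A\in R^{m\times d}$, on which the Parametric Constraint-By-Constraint and the Self-Dual algorithms average at least $d^2/4000$ pivots. This holds for every positive starting objective that does not depend on the random signs, even one tailored to the distribution. The order of the constraints, or the perturbation of the right-hand side, may be chosen with full knowledge of the instance. Hence no such choice improves the order of the bound $2(d+1)^2$ of Adler, Karp, and Shamir. We also show that the best lower bound for their lexicographic variant that holds for *all* distributions of their model has order $d$.

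## 1. Introduction

In the sign-invariant model of linear programming, the hyperplanes and the objective are arbitrary, subject to nondegeneracy, and the sense of each inequality is decided by a fair coin. Let there be $d$ variables and $m\ge d$ matrix constraints. Adler, Karp, and Shamir (1987) proved that the Parametric Constraint-By-Constraint (PCBC) algorithm then averages at most $2(d+1)^2$ pivots. Todd (1986) and Adler and Megiddo (1985) obtained quadratic bounds for the Self-Dual algorithm. Both algorithms begin with an auxiliary objective $e>0$, which the user is free to select, and all three analyses use the lexicographic choice $e=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. Without that choice, the bounds of Adler *et al.* (1986) were exponential in $d$.

Could a still better choice give a subquadratic bound? The closest result is the quadratic lower bound of Adler and Megiddo (1985), proved under stronger probabilistic assumptions. It applies to the PCBC algorithm by an observation of Megiddo (1985), but it concerns only the lexicographic start. One can make any prescribed $e$ behave lexicographically by rescaling the variables. However, an algorithm that looks at the data can undo the scaling.

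Bounds valid for every auxiliary objective are known in the worst case (Black, 2024; see also Black and Xue, 2026). They concern a single choice of the signs, which has exponentially small probability in the present model.

We construct one set of data for which *every* $e>0$ leads to at least $d^2/4000$ pivots on the average, when $d$ is large (Theorem 1). The vector $e$ must not depend on the random signs. Everything else may: the bound holds even if the best order of the constraints, or the best perturbation of $b$, is supplied separately for each instance. Thus the lexicographic start is optimal, up to a constant factor, against the worst distribution of the model.

The construction uses the classical relation between moments and sign alternation (Gale, 1963; Karlin, 1968). The basic columns form a sequence of runs of equal signs, which gains one run at a time. Our data force sixteen new runs to appear at the left end, then sixteen at the right end, and so on. The objective $e$, on the other hand, determines how the runs are divided between the left and right halves of the columns. Whenever these two requirements conflict, $\Omega(d)$ columns must leave the basis. The random signs prevent any $e$ from keeping in step with the prescribed pattern.

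Adler *et al.* (1987, Remark 8) also asked for a tight lower bound for the PCBC algorithm under their general model. Theorem 3 shows that, for the lexicographic variant, the best bound valid for every distribution of the model is linear. So a quadratic lower bound requires a suitably chosen distribution.

## 2. Preliminaries

We consider the program

$$\min c^Tx,\qquad Ax\ge b,\qquad x\ge 0,$$

with $A\in R^{m\times d}$ and $d\le m$. The data are *strongly nondegenerate* if all square submatrices of $[A,b]$ and of $[A^T,c]$ are nonsingular.

A *signed set* is a finite set of real numbers, called *nodes*, each carrying a sign. Read from left to right, it splits into *runs*, the maximal blocks of equal signs. It is *alternating* if each run has one node. Its *last sign* is the sign of its largest node. A vector or polynomial *agrees* with the set if its value at each node is zero or has the sign of that node.

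Put $N:=m+1$. Polynomials are written $F(X)=\sum_{l=1}^N F_lX^{l-1}$. A vector $z$ indexed by nodes $p$ has *moments* $w_l(z):=\sum_p z_p\,p^{l-1}$, for $1\le l\le N$. The norms $\|F\|$ and $\|z\|$ are the largest absolute values of a coefficient and of a coordinate. An empty maximum is zero.

Let $G$ be an alternating set of $k$ nodes, with signs $\sigma_p$ and last sign $\xi$. Put $\omega_p(G):=\prod_{q\in G\setminus\{p\}}|p-q|^{-1}$. The divided difference $F[G]$ satisfies

$$\xi F[G]=\sum_{p\in G}\omega_p(G)\,\sigma_pF(p),\qquad F[G]=F_k+O\big(\max_{l>k}|F_l|\big).\tag{1}$$

The implied constant depends only on the nodes and on $N$.

LEMMA 1. *Fix a collection of at most $N$ nodes. There is a constant $K$ such that the following holds for every signed subset $H$ with $k\ge1$ runs and last sign $\xi$.*

(a) *If $z$ vanishes outside $H$ and agrees with $H$, then*
$$\xi w_k(z)\ge \|z\|/K-K\max_{l<k}|w_l(z)|.$$

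(b) *If $F$ agrees with $H$, then*
$$\xi F_k\ge\|F\|/K-K\max_{l>k}|F_l|.$$

*Proof.* There are finitely many signed subsets, so it suffices to treat one.

(a) Let $\pi$ be the monic polynomial of degree $k-1$ with a root midway between each two consecutive runs. Then $\xi\sum_p\pi(p)z_p=\sum_p|\pi(p)||z_p|$, which is at least a fixed positive multiple of $\|z\|$. The sum $\sum_p\pi(p)z_p$ equals $w_k(z)$ plus a fixed combination of lower moments.

(b) Form $G$ by taking one node from each run. By (1), $\xi F[G]$ is at least a fixed positive multiple of $\max_{p\in G}|F(p)|$. Interpolation on $G$ gives $\|F\|=O(\max_{p\in G}|F(p)|+\max_{l>k}|F_l|)$. Now use the second part of (1). ∎

## 3. The Algorithms

Both algorithms start at $x=0$ with a *starting objective* $e>0$. Ties may be broken arbitrarily.

*The PCBC algorithm.* Number the rows in the order in which they are treated. Let $X^{(k)}$ be the set of $x\ge0$ satisfying the first $k$ of them. Stage $k\le m$ follows the minimizer of $e^Tx-\theta A_kx$ over $X^{(k-1)}$, as $\theta$ grows from zero, until row $k$ is satisfied. If this never happens, the program is infeasible. Stage $m+1$ follows the minimizer of $e^Tx+\theta c^Tx$ over $X^{(m)}$.

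*The Self-Dual algorithm* (Dantzig, 1963). Choose $f>0$ in $R^m$, and follow the optimal bases of

$$\min\,(c+\lambda e)^Tx,\qquad Ax\ge b-\lambda f,\qquad x\ge0$$

as $\lambda$ decreases from a large value to zero. At a breakpoint the algorithm makes a primal or a dual pivot. It stops early if the ratio test finds no blocking variable.

The following notions cover both algorithms. A *certificate* for a set $H$ of columns is a triple $x\ge0$, $y\ge0$, $\mu\ge0$ such that

* $x_j=0$ for $j\notin H$;
* $A^Ty-\mu c\le e$, with equality in the columns of $H$;
* $y_i(b-Ax)_i\ge0$ for every row $i$.

An *$e$-chain* is a sequence $H_0=\emptyset,H_1,\dots,H_n$ in which consecutive sets differ in one column and have a common certificate. Each step is thus an insertion or a deletion. The chain is *complete* if some $x\ge0$ that vanishes outside $H_n$ satisfies one of these conditions:

(T1) $Ax\ge b$.

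(T2) $x\ne0$ and $Ax\ge0$.

(T3) Some nonzero $y'\ge0$ has $A^Ty'\le0$ and $y'_i(b-Ax)_i\ge0$ for all $i$.

LEMMA 2. *Every terminating execution of either algorithm, with any order of the rows or any $f$, yields a complete $e$-chain with at most one deletion per pivot.*

*Proof.* Let $H$ be the set of basic columns of $A$. In stage $k\le m$ of the PCBC algorithm, take $\mu=0$, the simplex multipliers $y_i$ for $i<k$, $y_k=\theta$, and $y_i=0$ for $i>k$. This gives a certificate, since row $k$ is violated or tight whenever the stage pivots. In the last stage take the simplex multipliers and $\mu=\theta$. For the Self-Dual algorithm, divide the dual solution by $\lambda$ and take $\mu=1/\lambda$. Then $y_i(b-Ax)_i=\lambda f_iy_i\ge0$.

Suppose a pivot changes $H$ to $H'$. A primal pivot leaves $y$ unchanged, and gives the steps $H,\ H\cup H',\ H'$. A dual pivot leaves $x$ unchanged, and gives the steps $H,\ H\cap H',\ H'$. In each case the old solution certifies the first two sets and the new solution certifies the last two. Repeated sets are omitted.

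An optimal final basis gives (T1). A primal ray gives (T2), after the entering column, if any, is inserted. If infeasibility is detected, the final tableau gives a Farkas vector $y'$ supported on rows that are tight or violated at the current $x$. This is (T3). ∎

## 4. The Probabilistic Model

Fixed data $(A,b,c)$ generate $2^{m+d}$ equally likely *instances*, one for each $\sigma\in\{\pm1\}^d$ and $\tau\in\{\pm1\}^m$. The instance has entries $\tau_i\sigma_jA_{ij}$, $\tau_ib_i$, and $\sigma_jc_j$. For strongly nondegenerate data this distribution belongs to the model of Adler *et al.* (1987). Every distribution of that model is a mixture of such distributions.

We now define our data. Put $\rho:=(2d)^{-d-2}$. Row $i$ has the node $s_i:=i$. The columns are split into $L:=\{j\le d/2\}$ and $R:=\{j>d/2\}$, with nodes

$$t_j:=\rho j\quad(j\in L),\qquad t_j:=1+\rho j\quad(j\in R).$$

We identify rows and columns with their nodes, signed by $\tau$ and $\sigma$. Define signs $\eta_l$ by $\eta_1:=1$ and

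$$\eta_{l+1}:=\begin{cases}\eta_l&\text{if } l\equiv0,\dots,15\pmod{32}\\-\eta_l&\text{if } l\equiv16,\dots,31\pmod{32}.\end{cases}$$

For a small rational $\delta>0$ let

$$A_{ij}:=\sum_{l=1}^N\delta^{2l}(s_it_j)^{l-1},\qquad b_i:=\sum_{l=1}^N\eta_l\delta^ls_i^{l-1},\qquad c_j:=-\sum_{l=1}^N\eta_l\delta^lt_j^{l-1}.\tag{2}$$

These data are strongly nondegenerate for small $\delta$. To see this, expand a $k\times k$ minor by the Cauchy–Binet formula. Its lowest power of $\delta$ is $\delta^{k(k+1)}$ for a minor of $A$, and $\delta^{k^2}$ for a minor that includes $b$ or $c$. Up to sign, the coefficient is a product of two nonzero Vandermonde determinants.

In estimates of vectors and polynomials, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$ and $d$. *They do not depend on $\delta$, $e$, the signs, or the certificate.* The notation $\Omega(a)$ means at least a positive constant times $a$. Consequently a single sufficiently small $\delta$ will serve for all $e$. The notation $o(1)$ refers to $d\to\infty$, uniformly in everything else.

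We absorb the signs into $x$ and $y$, so that $x$ agrees with $\sigma$ and $y$ agrees with $\tau$. Write $u_l:=w_l(x)$ and $v_l:=w_l(y)$, and define polynomials $P$ and $Q$ by

$$P_l:=\delta^{2l}v_l+\mu\eta_l\delta^l,\qquad Q_l:=\eta_l\delta^l-\delta^{2l}u_l.$$

Then $P(t_j)=(A^Ty-\mu c)_j$ and $Q(s_i)=(b-Ax)_i$. A certificate for $H$ therefore satisfies

$$\sigma_jP(t_j)\le e_j\ \text{ for all } j,\quad\text{with equality on }H,\tag{3}$$

and $Q$ agrees with the support of $y$.

## 5. Analysis

THEOREM 1. *There is an absolute constant $d_0$ such that, for $m\ge d\ge d_0$ and $\delta$ sufficiently small in terms of $m$ and $d$, the data* (2) *have the following property. For every fixed $e>0$, the least number of deletions in a complete $e$-chain, averaged over the instances, is at least $d^2/4000$.*

*In particular, the PCBC and Self-Dual algorithms with starting objective $e$ average at least $d^2/4000$ pivots, even if the order of the rows and the vector $f$ depend on the instance.*

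Fix $e$. Let $W_L(i)$ be the minimum of $\max_{j\in G}e_j$ over the alternating $i$-subsets $G$ of $L$, or $\infty$ if there is none. Define $W_R$ likewise, and put

$$\alpha(i):=\rho^{-i}W_L(i),\qquad\beta(j):=\rho^{-j}W_R(j),$$
$$\Phi(k):=\#\{\,1\le i\le k+1:\ \alpha(i)<\beta(k+2-i)\,\}.$$

We shall see that $\Phi(k)$ is essentially the number of runs, out of $k$, that $e$ places in $L$. Both $\alpha$ and $\beta$ are nondecreasing. Hence the indices counted by $\Phi(k)$ form an initial segment, and $\Phi(k+1)-\Phi(k)\in\{0,1\}$. It follows that

$$Z(k):=[\Phi(k+16)-\Phi(k)]-[\Phi(k+32)-\Phi(k+16)]\ \ge\ -16.$$

Call $k$ *admissible* if it is a multiple of 32 and $0.26d\le k\le0.49d-32$. Call an instance *regular* if each of $L$ and $R$ has at most $0.255d$ runs, and each of $\sigma$ and $\tau$ has at least $0.49d+2$ runs. The number of runs in $n$ random signs is distributed as $1+\mathrm{Bin}(n-1,\frac12)$, so an instance is regular with probability $1-o(1)$.

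For a given chain, let $T_k$ be the first index at which the set has $k$ runs. The key fact is deterministic.

THEOREM 2. *Let $d$ be large and $\delta$ small, and consider a complete $e$-chain for a regular instance of* (2). *Then the indices $T_k$, $k\le0.49d$, exist and increase with $k$. If $k$ is admissible and there are fewer than $k-0.255d$ deletions between $T_k$ and $T_{k+32}$, then $Z(k)\ge8$.*

Its proof closes this section. We first derive Theorem 1, for which we need to know that $e$ cannot bias $Z(k)$.

LEMMA 3. *For admissible $k$, $E\,Z(k)=o(1)$.*

*Proof.* Let $e^L(1)\le e^L(2)\le\cdots$ be the weights $e_j$, $j\in L$, in increasing order, and put $e^L(n):=\infty$ for $n>|L|$. The $n$ cheapest columns of $L$ contain an alternating $i$-set exactly when they have at least $i$ runs. This has probability $\Pr[1+\mathrm{Bin}(n-1,\frac12)\ge i]$. Thus, for each $i$, $W_L(i)$ is distributed as $e^L(Y_i)$, where $Y_1=1$ and the increments of $Y$ are independent geometric variables on $\{1,2,\dots\}$ with mean 2. Similarly $W_R(j)$ is distributed as $e^R(Y'_j)$, where $Y'$ is an independent copy of $Y$.

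The sequences $W_L$ and $W_R$ are independent, so $E\,\Phi(k)$ depends only on these marginal distributions. We may therefore compute it with $\Phi(k)$ counting the indices $i$ for which

$$\rho^{-i}e^L(Y_i)<\rho^{-(k+2-i)}e^R(Y'_{k+2-i}).\tag{4}$$

The increments of this $\Phi$ still lie in $\{0,1\}$.

Put $a:=\lfloor d/1000\rfloor$. Let $C(k)$ count the solutions of (4) with $a\le i\le k+2-a$. It is a function of the tails $(Y_i)_{i\ge a}$ and $(Y'_i)_{i\ge a}$. Let $C^+(k)$ be the same function of the shifted tails $(Y_{i+8})_{i\ge a}$ and $(Y'_{i+8})_{i\ge a}$.

Since the increments are independent and identically distributed, the total variation distance between a tail and its shift equals that between $Y_a$ and $Y_{a+8}$. By the local central limit theorem this is $o(1)$. So the laws of the sequences $C$ and $C^+$ differ by $o(1)$.

With probability $1-o(1)$, both $e^L(Y_i)$ and $e^R(Y'_i)$ are finite for $i\le a+8$ and infinite for $i\ge0.258d$. Also, multiplying the shifted inequality by $\rho^{-8}$ turns it into (4) with $(i+8,k+16)$ in place of $(i,k)$. On that event, therefore, every $k\ge0.26d$ satisfies

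$$\Phi(k)=C(k)+a-1,\qquad\Phi(k+16)=C^+(k)+a+7.$$

The two brackets in $Z(k)$ then equal $C(k+16)-C(k)$ and $C^+(k+16)-C^+(k)$. Hence the laws of the brackets differ by $o(1)$. Both lie in $[0,16]$, so their means differ by $o(1)$. ∎

*Proof of Theorem 1.* For admissible $k$ let $p:=\Pr[Z(k)\ge8]$. Then $E\,Z(k)\ge8p-16(1-p)$, so $p\le\frac23+o(1)$. By Theorem 2, with probability at least $\frac13-o(1)$, *every* complete $e$-chain makes at least $k-0.255d$ deletions between $T_k$ and $T_{k+32}$. These portions of a chain are disjoint. The average in question is thus at least

$$\Big(\frac13-o(1)\Big)\sum_{k\text{ admissible}}(k-0.255d)=\Big(\frac{0.235^2-0.005^2}{192}-o(1)\Big)d^2,$$

which exceeds $d^2/4000$ for large $d$. Lemma 2 gives the statement about pivots. ∎

We prepare the proof of Theorem 2 with four lemmas.

LEMMA 4. *Let $z$ be indexed by the rows or by the columns, and let $\nu$ be real, with $(z,\nu)\ne0$. Suppose that the polynomial with coefficients $F_l=\delta^{2l}w_l(z)+\nu\eta_l\delta^l$ agrees with a signed set of rows or of columns having $k\ge2$ runs. Then*

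$$w_l(z)=-\nu\delta^{-l}(\eta_l+O(\delta))+O(\delta^2\|z\|)\qquad(l<k).$$

*Moreover $z\neq0$, and $w_l(z)=O(\delta\|z\|)$ for $l\le k-2$. Any signed set that contains the support of $z$, and with which $z$ agrees, has at least $k-1$ runs.*

*Proof.* Lemma 1(b) gives $\|F\|=O(\max_{l\ge k}|F_l|)=O(|\nu|\delta^k+\delta^{2k}\|z\|)$. Solving for $w_l(z)$ gives the displayed formula. The case $l=k-1$ shows that $|\nu|\delta^{1-k}=O(\|z\|)$. Hence $z\ne0$, and $w_l(z)=O(\delta\|z\|)$ for $l\le k-2$. With at most $k-2$ runs, Lemma 1(a) would give $\|z\|=O(\delta\|z\|)$, which is impossible for small $\delta$. ∎

LEMMA 5. *Let $(x,y,\mu)$ be a certificate for a set $H$ with $k\ge2$ runs. Then the last sign of $H$ is $\eta_k$, $x\ne0$, and $u_l=O(\delta\|x\|)$ for $l\le k-2$. Furthermore, either $u_{k-1}=O(\delta\|x\|)$, or*

$$\eta_kP_k=\Omega(\|P\|)>0\quad\text{and}\quad P_l=O(\delta\|P\|)\ \text{ for }l>k.\tag{5}$$

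*Proof.* Let $\xi$ be the last sign of $H$. Let the support of $y$ have $h$ runs and last sign $\zeta$. By (3), $P$ is nonzero and agrees with $H$. Lemma 4 applied to $P$ gives $y\ne0$, $h\ge k-1$, $v_l=O(\delta\|y\|)$ for $l\le k-2$, and

$$v_l=-\mu\delta^{-l}(\eta_l+O(\delta))+O(\delta^2\|y\|)\qquad(l<k).\tag{6}$$

If $h\ge2$, Lemma 4 applied to $-Q$ gives $x\ne0$, $h\le k+1$, $u_l=O(\delta\|x\|)$ for $l\le h-2$, and

$$u_l=\delta^{-l}(\eta_l+O(\delta))+O(\delta^2\|x\|)\qquad(l<h).\tag{7}$$

More can be said when $\zeta=-\eta_h$, for any $h\ge1$. Lemma 1(b) then gives $-\eta_hQ_h\ge-O(\delta^{h+1}+\delta^{2h+2}\|x\|)$, that is,

$$\eta_hu_h\ge\delta^{-h}(1-O(\delta))-O(\delta^2\|x\|).$$

Thus $\delta^{-h}=O(\|x\|)$. Together with (7), this yields

$$x\ne0,\qquad u_l=O(\delta\|x\|)\ \ (l<h),\qquad\eta_hu_h\ge-O(\delta^2\|x\|).\tag{8}$$

*Case 1: $h=k+1$, or $h=k$ and $\zeta=-\eta_k$.* By the preceding estimates, $x\neq0$, $u_l=O(\delta\|x\|)$ for all $l<k$, and $\eta_ku_k\ge-O(\delta^2\|x\|)$. Lemma 1(a) gives $\xi u_k=\Omega(\|x\|)$. Hence $\xi=\eta_k$, and the lemma holds.

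*Case 2: $h=k$ and $\zeta=\eta_k$.* Since $h\ge2$, we already know that $x\ne0$ and $u_l=O(\delta\|x\|)$ for $l\le k-2$. Lemma 1(a) for $y$, together with (6), gives

$$\eta_kv_k\ge\Omega(\|y\|)-O(\mu\delta^{1-k}).\tag{9}$$

*Case 3: $h=k-1$.* Lemma 1(a) gives $\zeta v_h=\Omega(\|y\|)$. Comparing with (6), we find $\zeta=-\eta_h$ and $\|y\|=O(\mu\delta^{1-k})$. The first fact lets us use (8), so $x\ne0$ and $u_l=O(\delta\|x\|)$ for $l\le k-2$. The second implies (9).

To finish Cases 2 and 3, put $M:=\mu\delta^k+\delta^{2k}\|y\|>0$. By (9), $\eta_kP_k=\Omega(M)$, while $P_l=O(\delta M)$ for $l>k$. Lemma 1(b) now gives $\xi=\eta_k$ and $\|P\|=O(M)$, which proves (5). ∎

COROLLARY 1. *In an $e$-chain the following hold.*

(a) *A step changes the number of runs by at most one.*

(b) *In a step between $l\ge2$ runs and $l+1$ runs, the run created or destroyed is at the left end if $\eta_{l+1}=\eta_l$, and at the right end otherwise.*

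(c) *If $k\ge2$ and $T_k$ exists, then $H_{T_k}$ has a certificate satisfying* (5).

(d) *If the chain is complete and the instance is regular, with $d$ large, then the last set has at least $0.49d$ runs.*

*Proof.* Inserting a node either enlarges a run, or creates a run at one end, or splits a run and so adds two runs. Suppose it turns $k\ge1$ runs into $k+2$. Lemma 5 for the larger set gives $x\ne0$ and $u_l=O(\delta\|x\|)$ for $l\le k$. This contradicts Lemma 1(a) for the smaller set. Deletions are insertions read backwards, so (a) holds.

Part (b) follows because the last signs of the two sets are $\eta_l$ and $\eta_{l+1}$.

For (c), use the certificate shared with $H_{T_k-1}$, a set with $k-1$ runs. Lemma 1(a) for that set excludes the first alternative of Lemma 5.

For (d), under (T1) or (T2) apply Lemma 4 to $z=x$, with $\nu=-1$ or $\nu=0$, using the set of all rows. The last set then has at most one run fewer than $\tau$. Under (T3), apply Lemma 4 first to $z=-y'$ and $\nu=0$, using the set of all columns, and then to $-Q$, using the support of $y'$. The last set then has at most two runs fewer than $\sigma$. ∎

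For $k\geq 2$, let $P^{(k)}$ be the polynomial given by (c). Choose one node from each run of $H_{T_k}$, obtaining an alternating $k$-set $G_k$. Put $i_k:=|G_k\cap L|$ and $j_k:=|G_k\cap R|$.

LEMMA 6. *If $i_k,j_k\ge2$, then $i_k\le\Phi(k)\le i_k+1$.*

*Proof.* Write $i=i_k$, $j=j_k$, and $\gamma(G):=\sum_{p\in G}e_p\omega_p(G)$. Let $G$ be an alternating $k$-set of columns with last sign $\eta_k$. By (1), (3), and (5),

$$\gamma(G)\ \ge\ \eta_kP^{(k)}[G]=\eta_kP^{(k)}_k(1+O(\delta)),$$

with equality for $G=G_k$. Thus $\gamma(G_k)\le2\gamma(G)$.

Distances within $L$ or within $R$ lie in $[\rho,d\rho]$, and distances between $L$ and $R$ lie in $[1,2]$. So if the half containing $p$ has $n$ nodes of $G$, then

$$(2d)^{-d}\rho^{1-n}\le\omega_p(G)\le\rho^{1-n}.$$

In particular $\gamma(G_k)\ge(2d)^{-d}\rho\max(\alpha(i),\beta(j))$.

Suppose that $\beta(j+2)\le\alpha(i)$. Take an alternating set attaining $W_R(j+2)$, and drop one of its end nodes so that its last sign is $\eta_k$. Take a set attaining $W_L(i)$, and drop one of its end nodes so that the union $G$ of the two sets alternates. Then

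$$\gamma(G)\le d\rho^2\max(\alpha(i),\beta(j+2))=d\rho^2\alpha(i).$$

This gives $(2d)^{-d}\le2d\rho$, contrary to the choice of $\rho$. Hence $\alpha(i)<\beta(j+2)$, so $\Phi(k)\ge i$. The same argument, using $i+1$ nodes of $L$ and $j-1$ nodes of $R$, gives $\beta(j)<\alpha(i+2)$, so $\Phi(k)\le i+1$. ∎

LEMMA 7. *If $2\le k<k'$ and $J$ is an interval of columns, then $|G_k\cap J|\le|G_{k'}\cap J|+2$.*

*Proof.* Write $P=P^{(k)}$, $P'=P^{(k')}$, $D=P'-P$, and $M=\|P\|+\|P'\|>0$. By (3), $D$ agrees with $\sigma$ on $G_{k'}$ and with $-\sigma$ on $G_k$. With these signs, the set $(G_{k'}\setminus J)\cup(G_k\cap J)$ consists of at most three consecutive alternating pieces.

If the lemma fails, this set has at least $k'+3$ nodes, and hence more than $k'$ runs. Lemma 1(b) and (5) then give

$$\|D\|=O\big(\max_{l>k'}|D_l|\big)=O(\delta M).$$

By (5) again, $\|P'\|=O(|P'_{k'}|)=O(\|D\|+|P_{k'}|)=O(\delta M)$. Also $\|P\|\le\|D\|+\|P'\|=O(\delta M)$. So $M=O(\delta M)$, a contradiction. ∎

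### Proof of Theorem 2

The first assertion follows from Corollary 1(a) and (d).

Let $k$ be admissible. By regularity, each of $G_k$, $G_{k+16}$, and $G_{k+32}$ has at least $k-0.255d\ge2$ nodes in each of $L$ and $R$. Suppose there are fewer than $k-0.255d$ deletions between $T_k$ and $T_{k+32}$. Then all sets in this portion of the chain have at least two runs. Moreover, some $p\in G_k\cap L$ remains in the set from $T_k$ to $T_{k+16}$, and some $q\in G_{k+16}\cap R$ remains from $T_{k+16}$ to $T_{k+32}$.

Consider the number of runs to the right of the run containing $p$. By Corollary 1(b), it changes only when the total passes between $l$ and $l+1$ with $\eta_{l+1}\ne\eta_l$. It then moves by one, in the same direction as the total. Its net change therefore depends only on the initial and final totals. Since $\eta_k=\cdots=\eta_{k+16}$, the net change from $T_k$ to $T_{k+16}$ is zero.

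Consequently $G_{k+16}$ has at most one more node to the right of $p$ than $G_k$ has. The possible extra node is the one chosen from the run of $p$. Apply Lemma 7 to the part of $L$ lying to the right of $p$. We obtain $j_{k+16}\le j_k+3$, that is,

$$i_{k+16}-i_k\ge13.$$

The signs $\eta_{k+16},\dots,\eta_{k+32}$ alternate. By the same reasoning, the number of runs to the left of the run of $q$ is the same at $T_{k+16}$ and at $T_{k+32}$. Lemma 7, applied to the part of $R$ lying to the left of $q$, gives

$$i_{k+32}-i_{k+16}\le3.$$

By Lemma 6, the first bracket in $Z(k)$ is at least 12 and the second is at most 4. Hence $Z(k)\ge8$. ∎

## 6. A Distribution with Linear Behavior

We now fix the algorithm and ask for the most favorable distribution.

THEOREM 3. *Let $m\ge d$. Consider the PCBC algorithm with the rows in their given order and $e=(\varepsilon,\dots,\varepsilon^d)$, where $\varepsilon>0$ is sufficiently small for the data.*

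(a) *For all strongly nondegenerate data, the average number of pivots is at least $(\frac1{20}-o(1))d$.*

(b) *For some strongly nondegenerate data, it is at most $3d+2$.*

*Proof.* (a) The $2d$ hyperplanes defining $X^{(d)}$ form $\sum_{i\le d}\binom{2d}{i}\ge2^{2d-1}$ cells (Buck, 1943). So with probability at least $\frac12$ the algorithm reaches a vertex of $X^{(d)}$.

The arrangement has at most $\sum_{i\le d/10}\binom di^2\le2^{0.94d}$ vertices with at most $d/10$ nonzero coordinates. Each belongs to $X^{(d)}$ with probability $2^{-d}$. Hence, with probability at least $\frac12-o(1)$, the vertex reached has more than $d/10$ nonzero coordinates. Each pivot adds at most one.

(b) Choose nodes $t_d<\cdots<t_1<s_m<\cdots<s_1$. Identify $x$ with the monic polynomial $F$ of degree $d$ for which $F(t_j)=x_j$, and define $A$ and $b$ by $A_ix-b_i=F(s_i)$. A singular square submatrix of $[A,b]$ would give a nonzero polynomial with more roots than its degree. So the data are strongly nondegenerate for generic $c$. As in Section 4, we absorb the signs into the inequalities.

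At a vertex in stage $k\le m$, the polynomial $F$ has $d$ roots among $t_1,\dots,t_d,s_1,\dots,s_{k-1}$. Following Adler *et al.* (1987), define the *type* of the vertex as the largest $r$ with $x_1=\cdots=x_r=0$. A pivot releases a root $z$ and moves along $F(X)\,(1+\kappa/(X-z))$, with $\kappa$ of one sign.

Suppose that $z\notin\{t_1,\dots,t_r\}$. Then $r<d$, and $z$ lies outside $[t_{r+1},s_k]$. Thus $|F(t_{r+1})|$ and $|F(s_k)|$ both increase or both decrease. The pivot reduces the violation $|F(s_k)|$, so it reduces $|x_{r+1}|$. Since $x_1,\dots,x_r$ stay zero, it also reduces the starting objective. This is impossible, because the objective of the stage, with its current $\theta\ge0$, is constant along the edge.

Every pivot in stages $1,\dots,m$ therefore lowers the type, and these stages take at most $d$ pivots in all. For stage $m+1$, the single-stage estimate of Adler *et al.* (1987, Section 5) bounds the average number of pivots by

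$$(d+1)\sum_{t=0}^d\binom{m+t-1}{t}2^{-(m+t-1)}\le2(d+1).\qquad∎$$

## 7. Concluding Remarks

1. Rescaling or reordering the variables amounts to changing $e$. Rescaling the rows only changes $f$. Theorem 1 therefore covers every scaling procedure based on quantities unaffected by the signs, such as norms of columns or absolute values of minors. By averaging, it also covers a random $e$ that is independent of the signs.

2. The Self-Dual algorithm treats a program and its dual alike. For $m<d$, with $m$ large, the dual of our example gives the bound $m^2/4000$ for every pair $(e,f)$ independent of the signs.

3. Theorem 1 is not a bound on diameters of polyhedra. It does not cover a starting objective that depends on the signs or changes during the computation. Nor does it cover methods, such as the ordinary dual Simplex method, whose iterates may violate $x\ge0$.

4. The data (2) are very ill conditioned. The theorem says nothing about well-conditioned data, or about the spherically symmetric model of Smale (1983). We have not tried to optimize the constant $1/4000$.
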